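# The Exact Cost of Privacy Between Features in Two-Party Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two data owners hold different features of the same individuals and wish to fit a joint model, while every attribute value stays private from the other owner. Existing results give rates of convergence for this problem. We determine its efficiency bound exactly, for Gaussian data and for privacy guarantees that scale with the size of a change to an attribute, as that of the Gaussian mechanism does.

The bound holds at every covariance matrix and privacy level, for every smooth parameter, and against protocols with any number of rounds. It equals the non-private variance plus the value of an explicit convex program. We propose NoiseGram, a two-round protocol that attains it. The lower bound rests on a second-order Cramér–Rao inequality for dependent vectors. The same argument gives the sharp constant for estimating an arbitrary Gaussian correlation under a communication constraint.

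## 1. Introduction

The variables that confound an association are often held by someone other than the analyst. A clinic may record gene expression while a biobank records the genotypes of the same patients. Neither can estimate its own coefficients correctly alone, and neither may disclose its records.

Heinze-Deml, McWilliams and Meinshausen (2017) formalized this problem as differential privacy between features. Their algorithm PriDE exchanges noisy random projections, and they bound its error from above. They ask whether its bias can be removed by an errors-in-variables correction. Behind this lies a more basic question: how much precision must be lost, at a given strength of confounding, whatever the parties do?

We answer this question for two parties. Let $\Omega$ be the precision matrix of a record, and let $Q_k$ be the precision of the noise with which party $k$ releases its features. The best possible protocol estimates the cross-covariance between the parties as if the pooled sample cross-covariance had been perturbed by uncorrelated noise with covariance

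$$\frac1n\Big[(\Omega_{11}+Q_1)\otimes(\Omega_{22}+Q_2)-\Omega_{11}\otimes\Omega_{22}\Big]^{-1}.$$

All other second moments are asymptotically free. The only design choice left is $Q$.

**Summary of contributions.** In §2 we describe the setting, and in §3 we introduce NoiseGram. In §4 we show the following.

§4.1 **Privacy**: NoiseGram is private between features on every dataset.

§4.2 **Optimality**: Every private protocol obeys a sharp, finite-sample Fisher information bound (Theorem 1). This determines the local minimax risk, including its constant, and NoiseGram attains it (Theorem 2).

§4.3 **Communication**: The proof also closes a gap left by Hadar et al. (2019) for estimating correlations with a limited number of bits (Theorem 3).

In §5 we work out the consequences for regression. Earlier work is discussed in §6, and all proofs are in the appendices.

## 2. Problem setting

The matrix $X=[X_0,X_1,X_2]\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma\succ0$ is unknown. Party $k\in\{1,2\}$ holds the $p_k$ columns $X_k$. The block $X_0$ is known to both parties and may be empty. We write $\Omega=\Sigma^{-1}$ and partition all matrices into these three blocks.

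In a *protocol*, the parties exchange messages for any finite number of rounds, using public and private randomness. Each message depends on the sender's data, on $X_0$ and on earlier messages. We assume that messages have densities with respect to fixed $\sigma$-finite measures. The transcript $\tau$, which includes the public randomness, then has a density of the form

$$L(\tau\mid X)=a(\tau,X_0,X_1)\,b(\tau,X_0,X_2). \tag{1}$$

The *view* of party $k$ is $(\tau,X_0,X_k)$. An estimator may be any function of one party's view, and need not itself be private. The target is $\psi(\Sigma)\in\mathbb R^m$, where $\psi$ is continuously differentiable.

**Example scenarios.**

(**A**) The response is the public column $X_0$, and $\psi$ is the vector of least-squares or ridge coefficients on $[X_1,X_2]$.

(**B**) The response is sensitive and is one of the columns of $X_1$.

(**C**) Only one round of communication is allowed, as in PriDE. Party 1 gains nothing from its own message, so for its estimate we may assume that it is silent.

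**Notation.** Let $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|D\|_\Omega^2=\operatorname{tr}(D\Omega D\Omega)$. For $A\in\mathbb R^{p_1\times p_2}$, let $\bar A$ be the symmetric $p\times p$ matrix with $A$ in block $(1,2)$, $A^\top$ in block $(2,1)$, and zeros elsewhere. For a pair $Q=(Q_1,Q_2)$ of positive semidefinite matrices, define the positive semidefinite operator

$$\mathcal L_Q(A)=Q_1A\Omega_{22}+\Omega_{11}AQ_2+Q_1AQ_2. \tag{2}$$

## 3. The NoiseGram algorithm

The algorithm uses privacy budgets $\mu_j$, one for each sensitive feature, and reserves a small fraction $\eta$ of each $\mu_j^2$ for the second round. It takes a working value of $\Omega$ and a pair $Q$ such that $(Q_k)_{jj}\le(1-\eta)\mu_j^2$ and $\mathcal L_Q$ is invertible.

> **Algorithm 1** NoiseGram
>
> 1. Each party $k$ draws $N_k$ with independent $\mathcal N(0,Q_k)$ rows and sends $Z_k=X_kQ_k+N_k$.
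> 2. Each party $k$ projects the rows of $[X_0,X_k,Z_1,Z_2]$ onto the Euclidean ball of radius $\log n$. It sends the Gram matrix of the resulting columns, adding independent Gaussian noise of standard deviation $2\log n/(\sqrt\eta\,\min_j\mu_j)$ to each entry. The minimum is over its own features.
> 3. All blocks of $\widehat\Sigma$ except $(1,2)$ and $(2,1)$ are read from these matrices, after symmetrizing and dividing by $n$.
> 4. Set $\widehat\Sigma_{12}=-\frac1n\mathcal L_Q^{-1}(M_{\rm obs})$, with $M_{\rm obs}$ defined below.
>
> **Output:** $\psi(\widehat\Sigma)$.

**Step 4** works as follows. Write $X\Omega=[R_0,R_1,R_2]$ and set

$$M=N_1^\top N_2-N_1^\top R_2-R_1^\top N_2 .$$

Given $X$, this matrix has mean zero. Substituting $N_k=Z_k-X_kQ_k$ and collecting the terms in $X_1^\top X_2$ gives

$$M=\mathcal L_Q(X_1^\top X_2)+M_{\rm obs}. \tag{3}$$

Here $M_{\rm obs}$ is linear in the two Gram matrices of Step 2, and we evaluate it at their released values. Apart from the projection and noise of that step, $\widehat\Sigma_{12}$ is therefore unbiased for $X_1^\top X_2/n$ on every dataset.

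In scenario (**C**) we take $Q_1=0$. Party 1 sends nothing and uses its own Gram matrix, and party 2 sends its two messages together.

## 4. Analysis

Unbounded features have no range to which noise can be calibrated. We therefore let the guarantee scale with the size of the change, as in metric privacy (Chatzikokolakis et al., 2013). Two distributions are *$u$-close* if they are the images of $\mathcal N(0,1)$ and $\mathcal N(u,1)$ under a common randomized map. This is the Gaussian differential privacy of Dong et al. (2022).

**Definition 1 ($\mu$-privacy between features).** *A protocol is $\mu$-private if, for every dataset and every $\Delta$, changing one entry of a sensitive feature $j$ by $\Delta$ gives transcript distributions that are $\mu_j|\Delta|$-close.*

PriDE with noise level $\sigma$ satisfies this definition with $\mu_j=1/\sigma$. For features of range $\theta$, Definition 1 implies $(\epsilon,\delta)$-distributed differential privacy with

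$$\epsilon=\max_j\Big\{\mu_j\theta\sqrt{2\log(1/\delta)}+\mu_j^2\theta^2/2\Big\}.$$

We assume $0<\mu_j<\infty$, except in scenario (**C**), where party 1 has $\mu_j=0$ and is the party that estimates. Let

$$\mathcal Q=\{(Q_1,Q_2):\ Q_k\succeq0,\ (Q_k)_{jj}\le\mu_j^2\text{ for all }j\}.$$

### 4.1 Privacy guarantee

**Proposition 1.** *NoiseGram is $\mu$-private.*

### 4.2 The efficiency bound

For a symmetric matrix $D$, define

$$\mathcal I_Q(D)=\min_{A\in\mathbb R^{p_1\times p_2}}\Big\{\tfrac12\|D-\bar A\|_\Omega^2+\langle A,\mathcal L_QA\rangle\Big\}. \tag{4}$$

Without privacy, one record carries Fisher information $\frac12\|D\|^2_\Omega$ in the direction $D$.

**Theorem 1 (Information inequality).** *For every $n$, every $\Sigma$ and every $\mu$-private protocol, there is a $Q\in\mathcal Q$ such that, for all $D$, the Fisher information of either party's view in the direction $D$ is at most $n\,\mathcal I_Q(D)$. Moreover, $\mathcal I_Q(D)$ is concave in $Q$.*

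Now fix $\Sigma_0$, and evaluate $\Omega$ and $\mathcal L_Q$ there. Let $G_l$ be the symmetric gradient of $\psi_l$ at $\Sigma_0$, so that $d\psi_l=\operatorname{tr}(G_l\,d\Sigma)$, and put $g_l=2(G_l)_{12}$. Define

$$V=2\sum_{l=1}^m\operatorname{tr}(G_l\Sigma_0G_l\Sigma_0),\qquad \Pi(Q)=\sum_{l=1}^m\sup_A\big\{2\langle g_l,A\rangle-\langle A,\mathcal L_QA\rangle\big\}.$$

The number $V$ is the efficiency bound for pooled data. If $\mathcal L_Q$ is invertible, then $\Pi(Q)=\sum_l\langle g_l,\mathcal L_Q^{-1}g_l\rangle$.

**Theorem 2 (Exact local minimax risk).** *Fix $p$, $\mu$ and $\Sigma_0\succ 0$. Then*

$$\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \inf\ \sup_{\|\Sigma-\Sigma_0\|_F\le c/\sqrt n}\ n\,\mathbb E_\Sigma\|\widehat\psi-\psi(\Sigma)\|_2^2\;=\;V+\min_{Q\in\mathcal Q}\Pi(Q),$$

*where the infimum is over all $\mu$-private protocols and all estimators. The function $\Pi$ is convex. For suitable $Q$ and $\eta$, the limiting risk of NoiseGram is arbitrarily close to this value.*

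*Proof strategy.* (See §A and §B.) By (1), conditioning on the transcript multiplies the density of the data by a function of $X_1$ and a function of $X_2$. We bound from below the part of the score that neither party can predict under such a density.

If the blocks are independent, they remain independent given the transcript, and the ordinary Cramér–Rao inequality can be applied to each. For dependent blocks one could reveal a common component that makes them independent, but this loses a constant factor.

Instead, we join the blocks by a Gaussian Markov chain that forgets $X_1$ and learns $X_2$ at constant rates. Given a link of the chain, the increments on its two sides are independent, even after conditioning on the transcript. Their centered products are orthogonal across links. Bessel's inequality adds up their contributions, and the loss vanishes as the links become short. $\square$

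**Discussion.** Theorem 2 has three consequences.

**(i)** Two rounds suffice, and only the first uses an appreciable privacy budget. Nonlinear encodings, mixing across records and further interaction cannot improve the leading constant.

**(ii)** Confounding enters $\mathcal L_Q$ only through $\Omega_{11}$ and $\Omega_{22}$. These are the precisions of each party's features given all other variables.

**(iii)** If $\psi$ does not depend on $\Sigma_{12}$, privacy is asymptotically free. In particular, this holds when only one party has sensitive data.

As usual in a local minimax statement, the protocol may be tuned to $\Sigma_0$. The working value of $\Omega$ is used only in Step 4, and any positive definite value gives a consistent estimate. By Slutsky's lemma, repeating Step 4 with that estimate gives the same limiting distribution as the true $\Omega$. Only the choice of $Q$ needs prior or pilot information. When each party holds one feature, the largest allowed $Q$ is always best.

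### 4.3 Limited communication

The chain also applies to constraints that do not scale with the size of a change.

**Theorem 3.** *Let each party hold one standard Gaussian feature, with correlation $\rho$, and let $X_0$ be empty. For every protocol and every $n$, the Fisher information about $\rho$ in either party's view is at most*

$$\frac{2\,[\,I(X_1;\tau\mid X_2)+I(X_2;\tau\mid X_1)\,]}{(1-\rho^2)^2}.$$

If the parties exchange $k$ bits, the bracket is at most $k\log2$ (Barak et al., 2010). Consider intervals around $\rho$ that shrink more slowly than $k^{-1/2}$. On these, the van Trees inequality gives risk at least

$$(1-o(1))\,\frac{(1-\rho^2)^2}{2k\log 2}.$$

This matches the local upper bound of Hadar et al. (2019), whose lower bound has $(1-|\rho|)^2$ in the numerator.

Under ordinary $\epsilon$-differential privacy for arbitrary changes of one entry, each of the two mutual informations is at most $n\epsilon^2/2$. The Fisher information is then at most $2n\epsilon^2/(1-\rho^2)^2$. We do not claim that this last constant is sharp.

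## 5. Examples

Consider scenario (**A**), with feature covariance $\Sigma_x$, coefficients $\beta=(\beta_1,\beta_2)$, residual variance $\sigma^2$ and a common budget $\mu$. The feature block of $\Omega$ is $\Sigma_x^{-1}+\beta\beta^\top/\sigma^2$. Changing the cross-covariance by $A$ changes $\beta$, to first order, by

$$-\Sigma_x^{-1}\begin{pmatrix}A\beta_2\\ A^\top\beta_1\end{pmatrix}.$$

For ridge regression, this derivative has $\Sigma_x+\lambda I$ in place of $\Sigma_x$ and the ridge coefficients in place of $\beta$.

### 5.1 One confounder

Let each party hold one feature of unit variance, with correlation $\rho$. Put $\omega_k=(1-\rho^2)^{-1}+\beta_k^2/\sigma^2$. The efficiency bound for $\beta_1$ is

$$\frac{\sigma^2}{1-\rho^2}+\frac{(\beta_2-\rho\beta_1)^2}{(1-\rho^2)^2\,\ell},\qquad
\ell=\begin{cases}\mu^2(\omega_1+\omega_2)+\mu^4&\text{with interaction},\\ \mu^2\omega_1&\text{with one round}.\end{cases}$$

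The second round thus divides the cost of privacy by exactly $1+(\omega_2+\mu^2)/\omega_1$. This factor is large when the confounder is a strong predictor.

The usual errors-in-variables correction adds noise of variance $\mu^{-2}$ to $X_2$ and subtracts $\mu^{-2}$ from its sample variance. The resulting estimator is consistent. However, the squared noise contributes $2\rho^2\beta_2^2/((1-\rho^2)^2\mu^4)$ to its asymptotic variance. If $\rho\beta_2\neq0$, its efficiency therefore tends to zero as $\mu\to0$, even among one-round protocols.

### 5.2 Many confounders

Let $p_1=1$ and $\Sigma_x=I$, and allow one round. For $\beta_1$, the cost of privacy is $\beta_2^\top Q_2^{-1}\beta_2/(1+\beta_1^2/\sigma^2)$.

Isotropic noise gives the numerator $\|\beta_2\|_2^2/\mu^2$. Every admissible $Q_2$ gives at least $\max_j\beta_{2,j}^2/(Q_2)_{jj}\ge\|\beta_2\|_\infty^2/\mu^2$. The choice $Q_2=\mu^2\beta_2\beta_2^\top/\|\beta_2\|_\infty^2$ attains this value, with the inverse interpreted as in the definition of $\Pi$. Shaping the noise can therefore save a factor of $p_2$.

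## 6. Related work

**Privacy with vertically partitioned data.** McGregor et al. (2010) showed that two-party privacy is costly for inner products. Wu et al. (2022) study private data release for multi-party regression. Amorino and Gloter (2023) derive rates when each component of each record is privatized locally.

The closest statistical work is that of Chakraborty et al. (2025) on correlation, Auddy et al. (2026) on interaction in regression, and arXiv:2612.20070 on covariance estimation. These papers concern rates of convergence under privacy for arbitrary changes. Answering a noisy release with a private aggregate, as our Step 2 does, is familiar from this literature. Our contribution is the exact bound at each covariance matrix, and the combination of releases that attains it.

**Efficiency under privacy.** Duchi and Ruan (2024) and Steinberger (2024) develop local minimax theory for local differential privacy, where a single user holds a whole record. Fisher information about individual data values has been used as a privacy measure by Hannun et al. (2021). When one party is silent, our convex program has the form of the matrix mechanism's design problem (Li et al., 2010).

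**Distributed statistical estimation.** Estimating correlations with limited communication goes back to Zhang and Berger (1988). Hadar et al. (2019) proved the sharp interactive bound at independence and treated other correlations by adding a common component.

Conditioning on one party's past and the other's future is a standard device in information complexity (Barak et al., 2010). Our chain applies it along a Gaussian interpolation rather than along the records. The idea of interpolating was suggested by the dynamic formulation of Schrödinger bridges (Chen et al., 2016).

## 7. Conclusions and further work

We have determined the efficiency bound for two-party Gaussian estimation under $\mu$-privacy between features and given a two-round protocol that attains it.

Theorem 1 holds for all $n$ and $p$, but we prove attainability only for fixed $p$. Mechanisms that guarantee privacy for just one fixed range may magnify small differences and are not covered by Theorem 2. Their sharp constant remains open.

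With more than two parties, our lower bound applies to every division into two coalitions. The exact answer needs a further idea, because the direct analogue of (4) is no longer concave. For example, take $K$ parties with one feature each, $Q=qI$, $D=\mathbf 1\mathbf 1^\top-I$, and the limiting precision $\Omega=I-\mathbf 1\mathbf 1^\top/K$. That analogue equals $FJ/(F+J)$, where $F=(K-1)/2$ and $J=(K-1)(q+Kq^2/2)$. Its second derivative at $q=0$ is $(K-1)(K-4)$, which is positive for $K\ge5$.

# Supplementary Information

## Appendix A. Proofs

We first state the inequality behind the lower bounds. It is proved in §B.

**Lemma 4 (Second-order Cramér–Rao inequality).** *Let $(T,x,y)$ have density*

$$q(T,x,y)=a(T,x)\,b(T,y)\,e^{-x^\top\Gamma y}$$

*with respect to a $\sigma$-finite measure in $T$ and Lebesgue measure in the vectors $x,y$. Suppose that $x,y$ have finite fourth moments, that $\sqrt q$ is weakly differentiable in $(x,y)$, and that*

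$$J_1=\mathbb E[\nabla_x\log q\,\nabla_x\log q^\top],\qquad J_2=\mathbb E[\nabla_y\log q\,\nabla_y\log q^\top]$$

*are finite. Let $H=\begin{pmatrix}H_1&\Gamma\\ \Gamma^\top&H_2\end{pmatrix}\succ0$, let $A$ be any matrix of the size of $\Gamma$, and put $B=H_1AH_2+\Gamma A^\top\Gamma$. Then, for all square-integrable $f(T,x)$ and $g(T,y)$,*

$$\mathbb E(x^\top By+f+g)^2\ge\langle A,B\rangle-\langle A,(J_1-H_1)AH_2\rangle-\langle A,H_1A(J_2-H_2)\rangle. \tag{5}$$

We will use the following identity. If $z=(x,y)\sim\mathcal N(0,H^{-1})$ and $w=Hz$, then $w_1^\top Aw_2$ equals $x^\top By$ plus a quadratic form in $x$ and a quadratic form in $y$. Since $w\sim\mathcal N(0,H)$, Isserlis' formula gives

$$\operatorname{Var}(w_1^\top Aw_2)=\langle A,B\rangle. \tag{6}$$

In particular, the self-adjoint map $A\mapsto B$ is positive definite.

### A.1 Proof of Proposition 1

Change an entry of feature $j$, held by party $k$, by $\Delta$. The laws of $Z_k$ are then $\sqrt{(Q_k)_{jj}}\,|\Delta|$-close.

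Projection onto a ball of radius $r$, followed by $u\mapsto uu^\top$, is $2r$-Lipschitz into the Frobenius norm. Given the first round, the laws of party $k$'s second message are therefore $\sqrt\eta\,\mu_j|\Delta|$-close. The other party's conditional message laws do not change.

Under adaptive composition, the squares of these parameters add (Dong et al., 2022). Their sum is at most $\mu_j^2\Delta^2$. ∎

### A.2 Proof of Theorem 1

**The matrices $Q_k$.** If $X,X'$ differ by $\Delta$ in one entry of feature $j$, data processing gives

$$\int\Big(\sqrt{L(\tau\mid X)}-\sqrt{L(\tau\mid X')}\Big)^2d\tau\le2\big(1-e^{-\mu_j^2\Delta^2/8}\big)\le\mu_j^2\Delta^2/4 .$$

This is the only use of privacy. It shows that $(X_1,X_2)\mapsto\sqrt{L(\cdot\mid X)}$ is a Lipschitz map into $L^2$. It therefore has weak partial derivatives, of $L^2$ norm at most $\mu_j/2$.

Let $U_{ki}=2\nabla\sqrt L/\sqrt L$, where the gradient is with respect to row $i$ of $X_k$. Differentiating $\|\sqrt L\|_2^2=1$ gives $\mathbb E[U_{ki}\mid X]=0$. The derivative bound gives $\mathbb E[(U_{ki})_j^2\mid X]\le\mu_j^2$. Hence

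$$Q_k=\frac1n\sum_{i=1}^n\mathbb E\,U_{ki}U_{ki}^\top$$

defines an element of $\mathcal Q$.

**The residual score.** Put $B=(\Omega D\Omega)_{12}$, and let $S$ be the score of the pooled data in the direction $D$. Then $\mathbb ES^2=\frac n2\|D\|_\Omega^2$. The score of a view is $\mathbb E[S\mid\text{view}]$, so its information is

$$\mathbb ES^2-\mathbb E\big(S-\mathbb E[S\mid\text{view}]\big)^2.$$

Take $T=(\tau,X_0)$, and let $x,y$ stack the rows of $X_1,X_2$. The residual $S-\mathbb E[S\mid\text{view}]$ has the form $x^\top(I_n\otimes B)y+f(T,x)+g(T,y)$.

By (1), Lemma 4 applies with $\Gamma=I_n\otimes\Omega_{12}$. The gradient of $\log q$ in row $i$ of $X_k$ is $U_{ki}$ minus the corresponding part of $X\Omega$. These two terms are uncorrelated. The average of the $n$ diagonal blocks of $J_k$ is therefore $\Omega_{kk}+Q_k$.

Define

$$\mathcal H_Q(A)=(\Omega_{11}+Q_1)A(\Omega_{22}+Q_2)+\Omega_{12}A^\top\Omega_{12}.$$

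Apply the lemma with $H_k=I_n\otimes(\Omega_{kk}+Q_k)$ and the matrix $I_n\otimes\mathcal H_Q^{-1}B$. The two correction terms in (5) involve only the averages of the diagonal blocks of $J_k-H_k$, so they vanish. The information per record is thus at most

$$\tfrac12\|D\|_\Omega^2-\langle B,\mathcal H_Q^{-1}B\rangle=\min_A\Big\{\tfrac12\|D\|_\Omega^2-2\langle A,B\rangle+\langle A,\mathcal H_QA\rangle\Big\}. \tag{7}$$

We have $\operatorname{tr}(\bar A\Omega D\Omega)=2\langle A,B\rangle$ and $\langle A,\mathcal H_QA\rangle=\frac12\|\bar A\|_\Omega^2+\langle A,\mathcal L_QA\rangle$. Therefore (7) equals $\mathcal I_Q(D)$.

**Concavity.** Fix $Q$ and $Q'$. Apply Lemma 4 with trivial $T$ to a centered Gaussian pair whose precision has diagonal blocks $\Omega_{kk}+Q'_k$ and off-diagonal block $\Omega_{12}$. Then $J_k=\Omega_{kk}+Q_k'$. Take $H_k=\Omega_{kk}+Q_k$ and $A=\mathcal H_Q^{-1}B$.

By (6), we can choose $f,g$ so that the left side of (5) is $\langle B,\mathcal H_{Q'}^{-1}B\rangle$. The right side is affine in $Q'$, and the two sides agree at $Q'=Q$. So $Q\mapsto\langle B,\mathcal H_Q^{-1}B\rangle$ has a supporting hyperplane at every point and is convex. By (7), $\mathcal I_Q(D)$ is concave. ∎

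### A.3 Proof of Theorem 2

Writing $D=E+\bar A$ in (4) and maximizing separately over $E$ and $A$ gives

$$\sum_l\sup_D\{2\operatorname{tr}(G_lD)-\mathcal I_Q(D)\}=V+\Pi(Q). \tag{8}$$

By Theorem 1 and (7), $\Pi$ is convex and lower semicontinuous. It therefore attains its minimum on the compact set $\mathcal Q$.

**Lower bound.** Give $\sqrt n(\Sigma-\Sigma_0)$ a smooth prior supported in the ball of radius $c$, obtained by rescaling a fixed prior with finite Fisher information. Its information in the direction $D$ is at most $C\|D\|_F^2/c^2$, where $C$ depends only on $p$.

Fix a protocol. Theorem 1 gives a pair $Q(\Sigma)$ for each $\Sigma$. Let $\bar Q\in\mathcal Q$ be its prior mean. Expression (7) is uniformly continuous in $(\Sigma,Q)$ on compact sets and is concave in $Q$. Hence the prior mean of the information per record is at most $\mathcal I_{\bar Q}(D)+o(1)\|D\|_F^2$, uniformly over protocols.

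The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by $\alpha^2/I\ge 2\alpha-I$. Here $\alpha$ is the mean directional derivative of the target, and $I$ is the sum of the prior information and the mean data information. Thus, for all $l$ and $D$,

$$n\,\mathbb E(\widehat\psi_l-\psi_l)^2\ge2\operatorname{tr}(G_lD)-\mathcal I_{\bar Q}(D)-\frac{C}{c^2}\|D\|_F^2-o(1)\big(\|D\|_F+\|D\|_F^2\big).$$

For fixed $c$, the maximizing $D$ is bounded. The limit inferior in the theorem is therefore at least

$$\min_{Q\in\mathcal Q}\ \sum_l\sup_D\Big\{2\operatorname{tr}(G_lD)-\mathcal I_Q(D)-\frac C{c^2}\|D\|_F^2\Big\}.$$

The functions being minimized are continuous in $Q$ and increase to (8) as $c\to\infty$. By compactness, their minima increase to $V+\min\Pi$.

**Upper bound.** Run NoiseGram with $\Omega=\Sigma_0^{-1}$ and fixed $Q,\eta$. Before applying $\psi$, project $\widehat\Sigma$ onto a small closed ball around $\Sigma_0$. The limits below are uniform over $\|\Sigma-\Sigma_0\|_F\le c/\sqrt n$.

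After division by $n$, the noise in Step 2 is $O(\log n/n)$. By Gaussian tail bounds, the effect of projecting the rows is smaller than any power of $1/n$. So (3) gives

$$\widehat\Sigma-\Sigma=\Big(\frac{X^\top X}n-\Sigma\Big)-\frac1n\,\overline{\mathcal L_Q^{-1}M}+o_{L^4}(n^{-1/2}).$$

The two leading terms are uncorrelated, because $\mathbb E[M\mid X]=0$. The three terms defining $M$ are also uncorrelated given $X$. Hence

$$\operatorname{Var}(\langle A,M\rangle\mid X)=\big\langle A,\;Q_1AR_2^\top R_2+R_1^\top R_1AQ_2+nQ_1AQ_2\big\rangle .$$

Since $\mathbb ER_k^\top R_k/n\to\Omega_{kk}$, the covariance operator of $M/\sqrt n$ tends to $\mathcal L_Q$. The fourth moments of $\sqrt n(\widehat\Sigma-\Sigma)$ are bounded, so Taylor expansion gives

$$n\,\mathbb E\|\widehat\psi-\psi(\Sigma)\|_2^2\to V+\Pi(Q).$$

Finally, let $Q^*$ minimize $\Pi$ and take

$$Q_k=(1-\eta)\big[(1-\eta)Q_k^*+\eta\operatorname{diag}(\mu_j^2)\big].$$

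Then $\mathcal L_Q$ is invertible, also in scenario (**C**), and $\mathcal L_Q\succeq(1-\eta)^4\mathcal L_{Q^*}$. Thus $\Pi(Q)\le(1-\eta)^{-4}\Pi(Q^*)$. Let $\eta\to0$. ∎

## Appendix B. The interpolating chain

### B.1 Proof of Lemma 4

Fix an integer $N\ge1$, and put

$$\gamma=\frac1{N+1},\qquad \kappa=N\gamma,\qquad V_k=H_k^{-1},\qquad v=\langle A,H_1AH_2\rangle .$$

**(I) A Gaussian chain from $x$ to $y$.** Under $\mathcal N(0,H^{-1})$, the matrix $H^{-1}-\operatorname{diag}(V_1,0)$ is the covariance of $(\mathbb E[x\mid y],y)$. Likewise, $H^{-1}-\operatorname{diag}(0,V_2)$ is the covariance of $(x,\mathbb E[y\mid x])$. Their convex combinations

$$\Lambda_t=H^{-1}-\gamma\operatorname{diag}\big(tV_1,(N+1-t)V_2\big),\qquad t=1,\dots,N,$$

are positive semidefinite. For each $t$, take independent vectors

$$m_t\sim\mathcal N(0,\Lambda_t),\qquad\xi_t\sim\mathcal N(0,\gamma V_1),\qquad\zeta_t\sim\mathcal N(0,\gamma V_2),$$

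and set

$$u_{t-1}=m_t+(\xi_t,0),\qquad u_t=m_t+(0,\zeta_t).$$

Links $t$ and $t+1$ both give $u_t$ the covariance $H^{-1}-\gamma\operatorname{diag}(tV_1,(N-t)V_2)$. We can therefore glue the links into a Gaussian Markov chain

$$u_0,\ m_1,\ u_1,\ \dots,\ m_N,\ u_N.$$

Call its law $P$. Define $x$ as the first component of $u_0$ and $y$ as the second component of $u_N$. For every $t$,

$$x=(m_t)_1+\xi_1+\dots+\xi_t,\qquad y=(m_t)_2+\zeta_t+\dots+\zeta_N. \tag{9}$$

By construction, $\xi_t$ is independent of the chain from $m_t$ onward, and $\zeta_t$ is independent of the chain up to $m_t$. Thus $m_t,\xi_1,\dots,\xi_t,\zeta_t,\dots,\zeta_N$ are mutually independent.

It follows that $z=(x,y)\sim\mathcal N(0,H^{-1})$ and $\operatorname{Cov}(\xi_t,z)=(\gamma V_1,0)$. With $w=Hz$, Gaussian conditioning gives

$$\mathbb E[\xi_t\mid z]=\gamma V_1w_1,\qquad\operatorname{Cov}(\xi_t\mid z)=\gamma(1-\gamma)V_1,\qquad\operatorname{Cov}\Big(\sum_t\xi_t\,\Big|\,z\Big)=\kappa(1-\kappa)V_1. \tag{10}$$

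The analogous formulas hold for $\zeta_t$.

**(II) A quadratic statistic of the chain.** Let

$$W_t=\gamma^{-1}\xi_t^\top H_1AH_2\zeta_t,\qquad W=\sum_{t=1}^NW_t.$$

Under $P$, the $W_t$ have mean zero and variance $v$. They are uncorrelated, because $\zeta_t$ is independent of $\xi_t$ and of all earlier links. Hence $\operatorname{Var}_PW=Nv$. By (10),

$$\mathbb E[W\mid z]=\kappa\,w_1^\top Aw_2+\text{const}. \tag{11}$$

Let tildes denote centering given $z$. Then $W-\mathbb E[W\mid z]$ is the sum of two conditionally uncorrelated parts. The first is a centered quadratic form in $(\tilde\xi_t,\tilde\zeta_t)_t$, whose conditional variance $c_N$ does not depend on $z$. The second is the linear form

$$w_1^\top AH_2\sum_t\tilde\zeta_t+\Big(\sum_t\tilde\xi_t\Big)^{\!\top}H_1Aw_2.$$

By (10), its conditional variance is at most $C\|z\|^2/N$, where $C$ depends only on $A$ and $H$.

By (6), (11) and the law of total variance, $c_N\le Nv-\kappa^2\langle A,B\rangle$. Therefore, for every $z$,

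$$\operatorname{Var}(W\mid z)\le Nv-\kappa^2\langle A,B\rangle+C\|z\|^2/N. \tag{12}$$

**(III) Attaching the chain to $q$.** From now on, draw $(T,z)$ from $q$ and then draw the chain from $P(\cdot\mid z)$. By (11), there is a square-integrable $F=f'(T,x)+g'(T,y)$ such that

$$\mathbb E[W\mid z]+F=\kappa(x^\top By+f+g).$$

Together with (12), this gives

$$\mathbb E(W+F)^2\le\kappa^2\,\mathbb E(x^\top By+f+g)^2+Nv-\kappa^2\langle A,B\rangle+O(1/N). \tag{13}$$

Let $\varphi$ be the density of $\mathcal N(0,H^{-1})$. Relative to $P$ and the measure in $T$, the new law has density $q/\varphi$. The factors $e^{-x^\top\Gamma y}$ cancel, leaving a function of $(T,x)$ times a function of $(T,y)$.

Since $x$ and $y$ are determined by the two ends of the chain, the parts to the left and right of $m_t$ are still independent given $(m_t,T)$. Define

$$e_t=\gamma^{-1}\big(\xi_t-\mathbb E[\xi_t\mid m_t,T]\big)^\top H_1AH_2\big(\zeta_t-\mathbb E[\zeta_t\mid m_t,T]\big).$$

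By this conditional independence, $e_t$ is orthogonal to every square-integrable function of $(m_t,T)$ and one side of the chain. The following are sums of such functions:

- $F$;
- $W_s$ and $e_s$, for $s\ne t$;
- $W_t-e_t$.

So the $e_t$ are mutually orthogonal and $\mathbb E[e_t(W+F)]=\mathbb Ee_t^2$. Bessel's inequality gives

$$\mathbb E(W+F)^2\ge\sum_t\mathbb Ee_t^2. \tag{14}$$

Put $G=H_1^{1/2}AH_2^{1/2}$, so that $\|G\|_F^2=v$, and let

$$C_1=\gamma^{-1}H_1^{1/2}\operatorname{Cov}(\xi_t\mid m_t,T)H_1^{1/2}.$$

Define $C_2$ from $\zeta_t$ in the same way. Conditional independence gives

$$\mathbb Ee_t^2=\mathbb E\operatorname{tr}(G^\top C_1GC_2). \tag{15}$$

**(IV) One link.** Condition on $T,m_t,y$ and $\xi_1+\dots+\xi_{t-1}$. By (9), $x$ is then a translate of $\xi_t$. The conditional density of $\xi_t$ is proportional to

$$\exp\big(-\xi_t^\top H_1\xi_t/(2\gamma)\big)\,q(T,x,y)/\varphi(x,y).$$

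Its logarithmic gradient is

$$s=\nabla_x\log q-\gamma^{-1}H_1(\xi_t-\gamma V_1w_1).$$

Given $(T,z)$, the second term has mean zero and covariance $(\gamma^{-1}-1)H_1$, by (10). Hence

$$\mathbb E\,ss^\top=\gamma^{-1}H_1+J_1-H_1.$$

Both $\xi_t$ and $s$ are square-integrable, so integration by parts gives $\mathbb E[s\mid m_t,T]=0$ and $\mathbb E[\xi_ts^\top\mid m_t,T]=-I$. The matrix Cauchy–Schwarz inequality then yields

$$C_1\succeq K_1^{-1},\qquad K_1=\gamma H_1^{-1/2}\,\mathbb E[ss^\top\mid m_t,T]\,H_1^{-1/2}.$$

Here

$$\mathbb EK_1=I+\gamma H_1^{-1/2}(J_1-H_1)H_1^{-1/2}.$$

The same argument gives $C_2\succeq K_2^{-1}$, with the corresponding formula for $\mathbb EK_2$.

For positive numbers $\alpha,\alpha'$, the AM–GM inequality gives $1/(\alpha\alpha')\ge3-\alpha-\alpha'$. Expanding $G$ in eigenbases of $K_1$ and $K_2$, we obtain

$$\operatorname{tr}(G^\top K_1^{-1}GK_2^{-1})\ge v-\operatorname{tr}\big(G^\top(K_1-I)G\big)-\operatorname{tr}\big(G(K_2-I)G^\top\big).$$

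Taking expectations in (15) gives

$$\mathbb Ee_t^2\ge v-\gamma\,\mathcal E,\qquad\mathcal E=\langle A,(J_1-H_1)AH_2\rangle+\langle A,H_1A(J_2-H_2)\rangle.$$

**(V) The limit.** Sum over $t$ and combine (13) and (14). The terms $Nv$ cancel, leaving

$$\kappa^2\,\mathbb E(x^\top By+f+g)^2\ge\kappa^2\langle A,B\rangle-\kappa\,\mathcal E-O(1/N).$$

Letting $N\to\infty$ proves (5). ∎

### B.2 Proof of Theorem 3

We may assume that both mutual informations are finite. Use steps (I)–(III), which need no differentiability, with $T=\tau$, $(x,y)=(X_1,X_2)$, $A=I_n$, and $H$ equal to the precision matrix of the data.

The marginal law of the chain is now $P$, and $G=(1-\rho^2)^{-1}I_n$. The pooled score for $\rho$ is $S=w_1^\top w_2-\mathbb E[w_1^\top w_2]$, whose variance is $\langle A,B\rangle$.

We have $\operatorname{tr}(C_1C_2)\ge n+\log\det C_1+\log\det C_2$. The Gaussian distribution maximizes entropy at a given covariance, so

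$$\mathbb E\log\det C_1\ge-2I(\xi_t;\tau\mid m_t),$$

and similarly for $C_2$. Thus (15) gives

$$\mathbb Ee_t^2\ge v-\frac{2\,[\,I(\xi_t;\tau\mid m_t)+I(\zeta_t;\tau\mid m_t)\,]}{(1-\rho^2)^2}.$$

Let $\mathcal F_t$ denote the chain from $m_t$ onward. The variable $\xi_t$ is independent of $\mathcal F_t$, and is conditionally independent of it given $(m_t,\tau)$. Therefore

$$I(\xi_t;\tau\mid m_t)=I(\xi_t;\tau\mid\mathcal F_t).$$

Now $\mathcal F_{t-1}$ determines $(\xi_t,\mathcal F_t)$, and $\mathcal F_N$ determines $y$. The chain rule gives

$$\sum_tI(\xi_t;\tau\mid m_t)\le I(\text{chain};\tau\mid y)=I(x;\tau\mid y).$$

By symmetry, $\sum_tI(\zeta_t;\tau\mid m_t)\le I(y;\tau\mid x)$.

Choose $f,g$ so that $x^\top By+f+g=S-\mathbb E[S\mid\text{view}]$. Combining (13) and (14), and letting $N\to\infty$, gives

$$\mathbb E\big(S-\mathbb E[S\mid\text{view}]\big)^2\ge\mathbb ES^2-\frac{2\,[\,I(x;\tau\mid y)+I(y;\tau\mid x)\,]}{(1-\rho^2)^2}.$$

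The Fisher information of the view is $\mathbb ES^2$ minus the left side, which proves the theorem. ∎
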